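# A Short Proof of Steinwart's Lower Bound on the Number of Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart (2003) proved an asymptotic lower bound on the fraction of support vectors of a regularized classifier with a universal kernel and a convex admissible loss. We give a short, self-contained proof that treats classifiers with and without offset at once. Deleting the samples that are not support vectors does not lower the optimal value of the training problem. Comparing this value with the value at one fixed function shows that almost all noisy samples of the relevant kind must be support vectors. No convergence of decision functions is needed, and the probabilistic input is the law of large numbers and one second moment. The proof also weakens the hypotheses: the regularization sequence only has to satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$.

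**Keywords:** Support vector machines, Sparseness, Universal kernels, Convex loss functions

## 1. Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$, where $Y:=\{-1,1\}$. A support vector machine (SVM) predicts labels by the sign of $f+b$, where $(f,b)$ solves

$$\min_{f\in H,\ b\in B}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^nL\big(y_i,f(x_i)+b\big). \tag{1}$$

Here $H$ is the reproducing kernel Hilbert space of a kernel $k$, the loss $L$ is convex, and $\lambda>0$. We take $B=\mathbb R$ for classifiers with offset and $B=\{0\}$ for those without. The function $f$ is a finite linear combination of functions $k(x,\cdot)$, and the points $x$ it uses are its *support vectors*. Their number determines the cost of a prediction.

The main result of Steinwart (2003, Theorems 9 and 10) involves an explicit quantity $\mathcal S_{L,P}$, which is at least the Bayes risk when the marginal of $P$ on $X$ has no atoms. Informally, it reads:

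*If $k$ is universal and $\lambda=\lambda_n$ tends to zero slowly, then with probability tending to one every representation of $f$ has at least $(\mathcal S_{L,P}-\varepsilon)n$ support vectors.*

The original proof locates the values $f(x_i)+b$. This is delicate because $f$ depends on the points at which it is evaluated. That proof therefore combines subdifferential calculus for integral functionals, a stability theorem, concentration in Hilbert space, and consistency results from Steinwart (2005). The offset requires a further case analysis.

Later work sharpened the bound for particular losses. Steinwart (2004) treated the hinge, squared hinge and least squares losses, and Bartlett and Tewari (2007) found the limiting fraction for a family of margin-based losses. We know of no proof other than the original that covers the theorem in full generality.

The simplest earlier argument we know, and the closest to ours, is that of Steinwart (2004) for the hinge loss; see also Steinwart and Christmann (2008, Section 8.4). There, duality bounds the empirical risk by the fraction of support vectors, and a separately proved convergence theorem identifies the limit of that risk. The first step depends on the form of the hinge loss. We replace it by a comparison with an arbitrary $g\in H$, which holds for every convex loss and gives the hinge inequality at $g=0$. We replace the convergence theorem by a one-sided estimate with a direct proof.

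Section 2 gives the definitions, explains the idea, and states the results. Section 3 contains the proofs. They use only textbook facts from measure theory and about convex functions of one variable, and no result of the papers above.

## 2. The Lower Bound

We first recall the setting of Steinwart (2003), then describe the argument and state what it proves.

### 2.1 Kernels, Losses, and the Quantity $\mathcal S_{L,P}$

Throughout, $X$ is a compact metric space and $P$ is a Borel probability measure on $X\times Y$ with marginal $P_X$. We fix a Borel version $\eta(x):=P(1|x)$ and put

$$X_{cont}:=\{x:P_X(\{x\})=0\},\qquad X_0:=\{x:\eta(x)=1/2\},\qquad D:=\{x:0<\eta(x)<1\}.$$

The Bayes risk is $\mathcal R_P:=\int\min\{\eta,1-\eta\}\,dP_X$. We call $P$ *non-degenerate* if both labels have positive probability. We write $\mathbb E_T$ for the average over the sample and $\mathcal R_T(u):=\mathbb E_TL(y,u(x))$ for the empirical risk. A statement about $T$ holds *with high probability* if it holds on measurable sets whose $P^n$-probabilities tend to 1.

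The kernel $k$ is continuous and *universal*, that is, $H$ is dense in $C(X)$. With $\Phi(x):=k(x,\cdot)$ and $K:=\sup_x\sqrt{k(x,x)}$ we have $f(x)=\langle f,\Phi(x)\rangle$ and $\|f\|_\infty\le K\|f\|$. The number $\#SV(f)$ is the least cardinality of a finite set $U\subset X$ with $f\in\operatorname{span}\Phi(U)$, or $\infty$ if no such set exists.

A *loss* is a continuous function $L:Y\times[-\infty,\infty]\to[0,\infty]$ that is finite on $Y\times\mathbb R$. It is *convex* if both functions $L(y,\cdot)$ are convex. For $\alpha\in[0,1]$ let $F_L^*(\alpha)\subset[-\infty,\infty]$ be the set of minimizers of

$$C(\alpha,t):=\alpha L(1,t)+(1-\alpha)L(-1,t),$$

where $0\cdot\infty:=0$. The loss is *admissible* if $F_L^*(\alpha)\subset[-\infty,0)$ for $\alpha<1/2$ and $F_L^*(\alpha)\subset(0,\infty]$ for $\alpha>1/2$.

Let $M_y$ be the possibly empty set of real minimizers of $L(y,\cdot)$. Define

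$$S:=\{(x,y)\in X_{cont}\times Y:F_L^*(\eta(x))\cap M_y=\emptyset\}$$

and

$$\mathcal S_{L,P}:=\begin{cases}P(S)+\frac12P_X(X_0\cap X_{cont})&\text{if }F_L^*(1/2)\text{ meets both }M_1\text{ and }M_{-1},\\ P(S)&\text{otherwise.}\end{cases}$$

These are definitions (8) and (9) of Steinwart (2003), because $0$ is a subgradient of $L(y,\cdot)$ at $t$ exactly when $t\in M_y$. The set $S$ is Borel: a point of $M_1$ that minimizes $C(\alpha,\cdot)$ also minimizes $C(\alpha',\cdot)$ for all $\alpha'\ge\alpha$, and symmetrically for $M_{-1}$.

### 2.2 Towards the Proof: Deleting Samples and Comparing Values

Shift the loss so that $\inf_tL(y,t)=0$ for both labels. Let $w(x,y)$ be the loss incurred at $(x,y)$ by an optimal prediction for $P$. Choose a fixed $g\in H$ whose loss is close to $w$, and let $N$ index the samples that are not support vectors. Up to small errors, we shall show

$$\frac1n\sum_{i=1}^nw(x_i,y_i)\ \le\ \mathcal R_T(f+b)\ \le\ \frac1n\sum_{i\notin N}L(y_i,g(x_i))\ \le\ \frac1n\sum_{i\notin N}w(x_i,y_i).$$

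Hence $N$ carries almost none of the sum of $w$. In other words:

*Apart from repeated inputs, all but a vanishing fraction of the samples with $w>0$ are support vectors.*

Since $w$ and $g$ do not depend on $T$, the law of large numbers suffices to count these samples.

The ingredients have precedents. The middle inequality expresses the classical fact, familiar from leave-one-out bounds (Vapnik, 1998), that deleting non-support vectors preserves the solution. The first inequality comes from replacing the loss by a supporting line and estimating an average of subgradients in $H$. Zhang (2001) and Steinwart (2003, Theorem 28) use this device at the regularized population solution. We use it at the pointwise optimal prediction, where the slopes are conditionally centered and independent of $\lambda$. The approximation by elements of $H$ and the a priori bound on the offset are standard steps in consistency proofs (Steinwart, 2005). Lemma 3(i) below is a known property of convex admissible losses (Steinwart, 2003, Lemma 19; Bartlett et al., 2006). What we add is the chain of inequalities above, which makes it unnecessary to locate the values $f(x_i)+b$.

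### 2.3 Results and Examples

**Theorem 1** *Let $L$ be a convex admissible loss, let $k$ be universal, and let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$. Let $P$ be a Borel probability measure on $X\times Y$, assumed non-degenerate if $B=\mathbb R$. Then for every $\varepsilon>0$, with high probability, every solution $(f,b)$ of (1) with $\lambda=\lambda_n$ satisfies*

$$\#SV(f)\ge(\mathcal S_{L,P}-\varepsilon)\,n.$$

This contains Theorems 9 and 10 of Steinwart (2003). Their hypotheses include $\lambda_n\to0$ and, respectively, $n\lambda_n^2/|L_{\lambda_n}|_1^2\to\infty$ and $n\lambda_n^3/|L_{\lambda_n}|_1^2\to\infty$. Here $|L_\lambda|_1$ is the Lipschitz constant of $L$ on a centered interval of length proportional to $\lambda^{-1/2}$. An admissible loss is not constant in $t$, so $|L_{\lambda_n}|_1$ is eventually bounded away from zero. Either condition therefore implies $n\lambda_n\to\infty$.

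For classifiers with offset, Steinwart also assumes that $L$ is regular and strongly admissible, and remarks without proof that the latter assumption can be removed. We need neither.

The proof also gives the usual explicit bounds. Parts (i) and (ii) below correspond to Propositions 11 and 12 of Steinwart (2003), and part (iii) to the lower bound of Steinwart (2004).

**Corollary 2** *Theorem 1 remains true with $\mathcal S_{L,P}$ replaced by*

*(i) $\int_{X_{cont}}\min\{\eta,1-\eta\}\,dP_X$, which equals $\mathcal R_P$ if $X_{cont}=X$;*

*(ii) $P_X(D\cap X_{cont})$, if $L$ is differentiable;*

*(iii) $2\mathcal R_P$, if $L(y,t)=\max\{0,1-yt\}$ and $X_{cont}=X$.*

**Example 1** For the hinge loss, Steinwart (2003) requires $n\lambda_n^2\to\infty$ without offset and $n\lambda_n^3\to\infty$ with offset. In both cases $n\lambda_n\to\infty$ suffices, even for the bound in (iii).

**Example 2** For the squared hinge and least squares losses, the corresponding requirements are $n\lambda_n^3\to\infty$ and $n\lambda_n^4/\log n\to\infty$. Again $n\lambda_n\to\infty$ suffices, and (ii) applies.

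## 3. Proofs

We work under the hypotheses of Theorem 1. Subtracting a constant from $L(y,\cdot)$ changes neither the solutions of (1) nor the sets $F_L^*(\alpha)$ and $M_y$. We may therefore assume

$$\inf_{t\in\mathbb R}L(y,t)=0\quad\text{for }y=\pm1,\qquad\text{so that}\qquad M_y=\{t\in\mathbb R:L(y,t)=0\}.$$

### 3.1 The Loss of an Optimal Prediction

This subsection constructs the functions $w$ and $g$. It does not involve the sample.

**Lemma 3** *(i) There is $c>0$ such that $L(y,t)\ge c(1+|t|)$ whenever $yt\le0$. In particular, $M_1\cap M_{-1}=\emptyset$.*

*(ii) There are measurable functions $\tau:D\to\mathbb R$ and $h:D\times Y\to\mathbb R$ such that $\tau(x)\in F_L^*(\eta(x))$, the number $h(x,y)$ is a subgradient of $L(y,\cdot)$ at $\tau(x)$, and*

$$\eta(x)h(x,1)+(1-\eta(x))h(x,-1)=0. \tag{2}$$

**Proof** (i) The set $F_L^*(1)$ is non-empty by compactness and lies in $(0,\infty]$. By continuity there is a real $s>0$ with $L(1,s)<L(1,0)$. Thus $L(1,0)>0$, and for $t\le0$ convexity gives

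$$L(1,t)\ge L(1,0)+|t|\,\frac{L(1,0)-L(1,s)}{s}.$$

The label $-1$ is symmetric.

(ii) For $x\in D$, part (i) shows that $C(\eta(x),t)\to\infty$ as $|t|\to\infty$. Let $\tau(x)$ be the smallest minimizer of this convex function. Denote one-sided derivatives in $t$ by $C'_\pm$ and $L'_\pm$. Then $\tau(x)\le t$ if and only if $C'_+(\eta(x),t)\ge0$, so $\tau$ is measurable.

The numbers $d_\pm:=C'_\pm(\eta(x),\tau(x))$ satisfy $d_-\le0\le d_+$. Put $\theta:=d_+/(d_+-d_-)\in[0,1]$, with $0/0:=0$. Then $\theta d_-+(1-\theta)d_+=0$, so we can take

$$h(x,y):=\theta L'_-(y,\tau(x))+(1-\theta)L'_+(y,\tau(x)).\qquad\blacksquare$$

Define

$$w(x,y):=\begin{cases}L(y,\tau(x))&\text{if }x\in D,\\0&\text{otherwise,}\end{cases}\qquad\qquad D_m:=\{x\in D:|\tau(x)|\le m\}.$$

The sets $D_m$ increase to $D$. We have $w\ge0$, and $\mathbb E_Pw\le\mathbb E_PL(y,0)<\infty$ by the optimality of $\tau$.

**Lemma 4** *For every $\delta>0$ there is $g\in H$ with $\mathbb E_P|L(y,g(x))-w(x,y)|<\delta$.*

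**Proof** Choose real numbers $t_y$ with $L(y,t_y)\le\delta/2$. Let $u$ equal $\tau$ on $D_m$, zero on $D\setminus D_m$, $t_1$ on $\{\eta=1\}$, and $t_{-1}$ on $\{\eta=0\}$. For large $m$,

$$\mathbb E_P|L(y,u(x))-w|\le\delta/2+\mathbb E_P\big[(L(y,0)+w)\mathbf 1_{D\setminus D_m}\big]<\delta.$$

The bounded Borel function $u$ is the $P_X$-almost everywhere limit of a uniformly bounded sequence of continuous functions. By universality, these may be taken in $H$. Dominated convergence finishes the proof. ∎

### 3.2 Deleting Samples

The next lemma is deterministic and applies to any representation of the solution.

**Lemma 5** *Let $(f,b)$ solve (1), and suppose $f=\sum_{z\in U}\alpha_z\Phi(z)$ with $U\subset X$ finite. Put*

$$N:=\{i:x_i\notin U\text{ and }x_i\ne x_j\text{ for all }j\ne i\}.$$

*Then for all $g\in H$ and $a\in B$,*

$$\lambda\|f\|^2+\mathcal R_T(f+b)\ \le\ \lambda\|g\|^2+\frac1n\sum_{i\notin N}L\big(y_i,g(x_i)+a\big). \tag{3}$$

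*Moreover, $M_{y_i}\ne\emptyset$ for every $i\in N$.*

**Proof** Elements of $H$ can take arbitrary prescribed values on a finite set $V\subset X$. Indeed, their restrictions form a dense linear subspace of $\mathbb R^V$, which must be all of $\mathbb R^V$.

The points $x_i$ with $i\in N$ are distinct and lie outside $U\cup\{x_j:j\notin N\}$. Given $\delta>0$, we can therefore choose $\tilde g\in H$ that agrees with $g$ on the latter set and satisfies $L(y_i,\tilde g(x_i)+a)\le\delta$ for all $i\in N$. Agreement on $U$ gives $\langle f,\tilde g\rangle=\langle f,g\rangle$.

Compare $(f,b)$ with $(1-s)(f,b)+s(\tilde g,a)$ for $0<s<1$. Optimality and the convexity of $L$ give

$$0\le2\lambda s\langle f,\tilde g-f\rangle+\lambda s^2\|\tilde g-f\|^2+s\big(\mathcal R_T(\tilde g+a)-\mathcal R_T(f+b)\big).$$

Dividing by $s$ and letting $s\to0$, we obtain

$$\mathcal R_T(f+b)\le2\lambda\langle f,g-f\rangle+\mathcal R_T(\tilde g+a)\le\lambda\|g\|^2-\lambda\|f\|^2+\frac1n\sum_{i\notin N}L(y_i,g(x_i)+a)+\delta.$$

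Letting $\delta\to0$ proves (3). Taking $(g,a)=(f,b)$ in (3) shows that $L(y_i,f(x_i)+b)=0$ for all $i\in N$, which gives the last assertion. ∎

### 3.3 Bounding the Empirical Risk from Below

This is the only step that uses $n\lambda_n\to\infty$ or treats the offset separately.

**Lemma 6** *For every $\delta>0$, with high probability, every solution $(f,b)$ of (1) with $\lambda=\lambda_n$ satisfies $\mathcal R_T(f+b)\ge\mathbb E_Pw-\delta$.*

**Proof** Let $\ell:=\max_yL(y,0)$. Comparison with $(0,0)$ gives $\|f\|\le\sqrt{\ell/\lambda_n}$ and $\mathcal R_T(f+b)\le\ell$.

If $B=\mathbb R$, non-degeneracy provides $p>0$ such that, with high probability, each label occurs at least $pn$ times. When $|b|>K\|f\|$, Lemma 3(i) applied to the samples with label $-\operatorname{sign}b$ then gives $\ell\ge pc\,(|b|-K\|f\|)$. Since $(\lambda_n)$ is bounded, for either choice of $B$ there is thus a constant $A$ such that, with high probability, all solutions satisfy

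$$\|f\|+|b|\le A\lambda_n^{-1/2}. \tag{4}$$

Fix $m$ with $\mathbb E_P[w\mathbf 1_{D_m}]\ge\mathbb E_Pw-\delta/2$. Put $h_m:=h$ and $v_m:=w-h\tau$ on $D_m\times Y$, and let both functions vanish elsewhere. They are bounded, because a convex function on $\mathbb R$ and its subgradients are bounded on $[-m,m]$. By (2), $\mathbb E_Pv_m=\mathbb E_P[w\mathbf 1_{D_m}]$.

The subgradient inequality on $D_m$, and $L\ge0$ elsewhere, give

$$L(y,t)\ge v_m(x,y)+h_m(x,y)\,t\qquad\text{for all }(x,y)\in X\times Y,\ t\in\mathbb R.$$

We insert $t=f(x)+b$ and average over the sample. Under (4), this yields

$$\mathcal R_T(f+b)\ \ge\ \mathbb E_Tv_m+\langle f,\mathbb E_Th_m\Phi\rangle+b\,\mathbb E_Th_m\ \ge\ \mathbb E_Tv_m-A\lambda_n^{-1/2}Z,$$

where $Z\ge0$ is defined by

$$Z^2:=\|\mathbb E_Th_m\Phi\|^2+(\mathbb E_Th_m)^2=\frac1{n^2}\sum_{i,j=1}^nh_m(x_i,y_i)\,h_m(x_j,y_j)\,\big(k(x_i,x_j)+1\big).$$

Given $x_1,\dots,x_n$, the variables $h_m(x_i,y_i)$ are independent, and they are centered by (2). The terms with $i\ne j$ therefore have mean zero, and

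$$\mathbb E\big[\lambda_n^{-1}Z^2\big]\le\frac{(K^2+1)\|h_m\|_\infty^2}{n\lambda_n}\to0.$$

By the law of large numbers, $\mathbb E_Tv_m\to\mathbb E_Pv_m\ge\mathbb E_Pw-\delta/2$ in probability. The assertion follows. ∎

### 3.4 Proofs of the Main Results

**Proof of Theorem 1** Let

$$W:=\{(x,y)\in X_{cont}\times Y:w(x,y)>0\text{ or }M_y=\emptyset\}.$$

We first prove the bound with $P(W)$ in place of $\mathcal S_{L,P}$.

Define $W_\gamma$ like $W$, but with $w\ge\gamma$ instead of $w>0$. Fix $\gamma>0$ with $P(W_\gamma)>P(W)-\varepsilon/2$. Put $\delta:=\gamma\varepsilon/8$ and take $g$ from Lemma 4. By Lemma 6, the law of large numbers, and $\lambda_n\to0$, the following hold simultaneously with high probability:

(a) every solution satisfies $\mathcal R_T(f+b)\ge\mathbb E_Tw-2\delta$;

(b) $\lambda_n\|g\|^2\le\delta$ and $\mathbb E_T|L(y,g(x))-w|\le\delta$;

(c) the set $I:=\{i:(x_i,y_i)\in W_\gamma\}$ has at least $(P(W)-\varepsilon/2)n$ elements;

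(d) no point of $X_{cont}$ occurs twice among $x_1,\dots,x_n$ (this holds almost surely).

Fix such a sample, a solution $(f,b)$, and a finite set $U$ with $f\in\operatorname{span}\Phi(U)$. Let $N$ be as in Lemma 5. Using (a), then (3) with $a=0$, and then (b), we get

$$\mathbb E_Tw-2\delta\ \le\ \mathcal R_T(f+b)\ \le\ \lambda_n\|g\|^2+\frac1n\sum_{i\notin N}L(y_i,g(x_i))\ \le\ 2\delta+\frac1n\sum_{i\notin N}w(x_i,y_i).$$

Hence $\sum_{i\in N}w(x_i,y_i)\le4\delta n=\gamma\varepsilon n/2$. For $i\in I\cap N$, Lemma 5 gives $M_{y_i}\ne\emptyset$, and so $w(x_i,y_i)\ge\gamma$. Thus $|I\cap N|\le\varepsilon n/2$. By (d) and the definition of $N$, the points $x_i$ with $i\in I\setminus N$ are distinct and belong to $U$. Together with (c), this gives $|U|\ge(P(W)-\varepsilon)n$. Since $U$ was arbitrary,

$$\#SV(f)\ge(P(W)-\varepsilon)\,n. \tag{5}$$

It remains to check that $P(W)\ge\mathcal S_{L,P}$. The pairs with $P(y|x)=0$ form a null set, so consider $(x,y)\in S$ with $P(y|x)>0$.

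- If $x\in D$, then $\tau(x)\in F_L^*(\eta(x))$. Hence $\tau(x)\notin M_y$, that is, $w(x,y)>0$.
- If $x\notin D$, then $P(y|x)=1$ and $F_L^*(\eta(x))\cap\mathbb R=M_y$. The definition of $S$ forces $M_y=\emptyset$.

So $S\subset W$ up to a null set.

Suppose finally that $F_L^*(1/2)$ meets both $M_1$ and $M_{-1}$. Then $S$ is disjoint from $X_0\times Y$. For each $x\in X_0\cap X_{cont}$, Lemma 3(i) shows that at least one of $(x,1)$ and $(x,-1)$ lies in $W$, and each label has conditional probability $1/2$. Therefore $P(W)\ge P(S)+\frac12P_X(X_0\cap X_{cont})$ in this case. ∎

**Proof of Corollary 2** (i) For each $x\in D$, Lemma 3(i) gives $w(x,y)>0$ for at least one label $y$. Hence $P(W)\ge\int_{X_{cont}}\min\{\eta,1-\eta\}\,dP_X$, and (5) applies.

(ii) Suppose $x\in D$ and $w(x,y)=0$. Then $\tau(x)\in M_y$, so differentiability gives $h(x,y)=0$. By (2), also $h(x,-y)=0$. Thus $\tau(x)\in M_1\cap M_{-1}$, contradicting Lemma 3(i). It follows that $W\supset(D\cap X_{cont})\times Y$, and (5) applies.

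(iii) For the hinge loss, $\min_tC(\alpha,t)=2\min\{\alpha,1-\alpha\}$, so $\mathbb E_Pw=2\mathcal R_P$. The $x_i$ are almost surely distinct, and then (3) with $(g,a)=(0,0)$ gives $\mathcal R_T(f+b)\le(n-|N|)/n\le|U|/n$. Lemma 6 completes the proof. ∎
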